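# Per-Agent Minimax Local Regret for Decentralized Online Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the local regret that each agent of each connected network can attain in decentralized online non-convex optimization (D-ONO). The best previous bound, $\tilde O(\rho^{-1/2}(1+V_T)+\sigma\sqrt{(1+V_T)T/n})$, charges every agent the same spectral factor and needs the variation $V_T$ for tuning. We propose Extrapolated Tree Descent (ETD), which does not know $V_T$ and gives all agents $i$ simultaneously regret $O(\Gamma_i(1+V_T)+\sigma\sqrt{(1+V_T)T/n})$. Here $\Gamma_i$ is an explicit function of the distances from $i$, and it never exceeds their average. We prove a matching lower bound for every graph, agent and randomized algorithm, when the horizon is long, the dimension is at least polylogarithmic in $n$, and the variation budget is at least the bound on the losses. We also solve the problem under two weaker variation budgets. The three optimal network factors differ: for one agent they can be $\sqrt{\log\log n}$, $\sqrt{\log n}$ and $\sqrt n$.

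## 1 Introduction

In D-ONO, $n$ agents on a graph receive gradients of private, changing, non-convex losses. Each agent tries to stay nearly stationary for the average loss while talking only to its neighbors. The strongest result we know is in *Near-Optimal Decentralized Online Non-Convex Optimization* (Anonymous, 2026). Its algorithm, ADGT, has individual local regret

$$O\Big(\rho^{-1/2}\log(2n)\,(1+V_T)+\sigma\sqrt{(1+V_T)T/n}\Big),$$

where $\rho$ is the spectral gap of the gossip matrix, $V_T$ is the variation of the local losses, and $\sigma^2$ is the gradient variance. Its network lower bound concerns linear-span algorithms on ring lattices. That paper asks whether the variation requirement can be weakened, and whether the lower bounds extend to other algorithms.

We answer both questions, and replace the spectral factor by the optimal factor for each agent. The main difficulty is that a small group of distant agents can be neither ignored nor waited for. In ETD, such agents evaluate gradients at predictions of the iterate. Their reports are arranged so that errors from different distances are almost orthogonal in time. Our contributions are as follows.

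- **Upper bounds.** ETD attains the factors in Table 1 for all agents at once, with no hidden logarithm. Each factor is $O(\rho^{-1/2}\log 2n)$ on every graph and can be smaller by a power of $n$.
- **Unknown variation.** The stepsize adapts to $V_T$ at the cost of a constant factor.
- **Lower bounds.** Each factor is optimal for every agent of every graph, against randomized algorithms with unlimited messages, in the ranges given in Theorem 5.1.

**Table 1:** The factor $\kappa_i$ in the bound $\kappa_i(1+V_T)+\sigma\sqrt{(1+V_T)T/n}$. Here $\Gamma_i\le\Lambda_i\le D$, and $D$ is the diameter.

| Variation measured on | Algorithm | $\kappa_i$ | Lower bound |
|---|---|---|---|
| worst local loss | ADGT | $\rho^{-1/2}\log 2n$ | $\rho^{-1/2}$, ring lattices, linear span |
| worst local loss | ETD | $\Gamma_i$ | $\Gamma_i$, all graphs and algorithms |
| local losses, on average | ETD | $\Lambda_i$ | $\Lambda_i$, all graphs and algorithms |
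| global loss only | ETD | $D$ | $D$, all graphs and algorithms |

### 1.1 Related Work

**Online non-convex optimization.** Local regret goes back to Hazan et al. (2017). Guan et al. (2024) found the single-agent rates for unsmoothed losses within the linear-span class. Hallak (2026) treats composite losses under gradient variation. Our stepsize uses inner products of independent gradient estimates, as Zhuang et al. (2019) do offline.

**Decentralized and delayed optimization.** We take the block structure from Wan et al. (2024) and Anonymous (2026). Tree communication and diameter-dependent offline rates appear in Scaman et al. (2017), Lu & De Sa (2021) and Vogels et al. (2021). Querying extrapolated iterates is known from pipelined training (Kosson et al., 2021). Adding back an earlier error resembles error feedback (Stich & Karimireddy, 2019). Our analysis across distance scales uses the square-function and almost-orthogonality methods of harmonic analysis (Stein, 1993).

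**Lower bounds.** Hiding part of a function behind a random vector follows Carmon et al. (2020) and Arjevani et al. (2023). Repeating a two-point test over blocks follows Besbes et al. (2015). The delay argument for a worst-placed agent is adapted from Anonymous (2026).

### 1.2 Paper Organization

Section 2 fixes the model and Section 3 describes ETD. Sections 4 and 5 state the upper and lower bounds, and Section 6 evaluates them on examples. The appendices contain the full proofs.

## 2 Preliminaries

### 2.1 Notations and Assumptions

The agents $[n]$ form a known connected undirected graph. Put $\tau_{ij}=\max\{1,\operatorname{dist}(i,j)\}$ and $D=\max_{i,j}\tau_{ij}$. The losses $f_{j,t}:\mathbb R^d\to\mathbb R$ are fixed in advance, and $f_t=\frac1n\sum_jf_{j,t}$. The letters $c,C$ denote positive absolute constants that may change between lines.

**Assumption 2.1.** Each $f_{j,t}$ is $L$-smooth and satisfies $\|f_{j,t}\|_\infty\le M$, where $L,M>0$.

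**Assumption 2.2.** A query of agent $j$ at $x$ in round $t$ returns an unbiased estimate of $\nabla f_{j,t}(x)$ with variance at most $\sigma^2$. The oracle's random seeds are independent over pairs $(j,t)$.

One gradient step shows that every $L'$-smooth function $h$ satisfies

$$\|\nabla h(x)\|^2\le2L'\big(h(x)-\inf h\big)\le4L'\|h\|_\infty.\tag{1}$$

### 2.2 Individual Local Regret and Algorithm Class

**Definition 2.3 (Decentralized algorithms).** In round $t$, agent $i$ plays $x_{i,t}$, queries its oracle at one point of its choice, and then sends messages to its neighbors. Computation, message size and shared randomness are unrestricted.

By induction on $t$, such algorithms obey the following *delay constraint*. The decision and query of agent $i$ in round $t$ depend on the oracle of agent $j$ only through rounds $t'\le t-\tau_{ij}$.

The individual local regret is $\mathcal R_i(T)=\sum_{t=1}^T\|\nabla f_t(x_{i,t})\|^2$. By (1), it is at most $4LMT$. We consider three variations:

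$$V_T^{\max}=\sum_{t=2}^T\max_j\|f_{j,t}-f_{j,t-1}\|_\infty,\qquad V_T^{\rm avg}=\sum_{t=2}^T\frac1n\sum_j\|f_{j,t}-f_{j,t-1}\|_\infty,$$

$$V_T^{\rm glob}=\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty.$$

They satisfy $V_T^{\rm glob}\le V_T^{\rm avg}\le V_T^{\max}$. Anonymous (2026) uses $V_T^{\max}$.

### 2.3 Network Factors

For $k\ge0$, *shell* $k$ of agent $i$ is $\{j:2^k\le\tau_{ij}<2^{k+1}\}$. Let $p_{i,k}$ be the fraction of agents in it, and let $w_{i,k}=2^kp_{i,k}$. A *window* of length $h$ is a set of $h$ consecutive nonnegative integers. Define

$$\Gamma_i^2=\max_{h\ge1}\ \max_{I_1,\dots,I_{4^{h-1}}}\ \min_a\sum_{k\in I_a}w_{i,k}^2,\qquad \Lambda_i^2=\sum_{k\ge0}w_{i,k}^2,\tag{2}$$

where $I_1,\dots,I_{4^{h-1}}$ range over disjoint windows of length $h$. Then

$$\tfrac12\le\max_kw_{i,k}\le\Gamma_i\le\Lambda_i\le\frac1n\sum_j\tau_{ij}\le D.$$

At most a fraction $2^{1-k}\Gamma_i$ of the agents have $\tau_{ij}\ge2^k$. Taking the least $2^k>4\Gamma_i$ shows that more than half have $\tau_{ij}<8\Gamma_i$. Two such majorities intersect, so

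$$\operatorname{dist}(i,j)<8(\Gamma_i+\Gamma_j).\tag{3}$$

From now on, $(V_T,\kappa_i)$ denotes any one of the three *settings*

$$(V_T^{\max},\Gamma_i),\qquad(V_T^{\rm avg},\Lambda_i),\qquad(V_T^{\rm glob},D).$$

## 3 Algorithm

Choose a root $o$ minimizing $\kappa_i$, and a breadth-first tree from $o$. Let $b$ be the least power of two with

$$b\ge\max\{1,\ \kappa_o,\ \sigma^2/(nLM)\}.$$

Time is divided into $N=\lceil T/B\rceil$ blocks of length $B=6b$. The root holds an iterate $x_z$ at the start of block $z$, with $x_z=0$ for $z\le1$. Group the agents as

$$S_0=\{j:\tau_{oj}<2b\},\qquad S_k=\{j:2^kb\le\tau_{oj}<2^{k+1}b\}\quad(k\ge1).$$

Group $k$ uses the lag $\ell_k=2^{k+1}$ and the prediction $\hat x_{k,z}=2x_{z-\ell_k}-x_{z-2\ell_k}$.

A *batch* $G_j[y;x]$ is the average of $b$ answers obtained by agent $j$ at $x$ during block $y$. It is zero if $y\le0$. Every occurrence of a batch below uses its own rounds, according to a fixed schedule. In the first setting, a *report* of $j\in S_k$ for index $z$ is

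$$G_j[z-2^k;\hat x_{k,z}]+G_j[z-2^k;x_{z-\ell_k}]-G_j[z-2^k;\hat x_{k,z-\ell_k}].\tag{A}$$

In the other two settings, it is

$$G_j[z-\ell_k;\hat x_{k,z-\ell_k}]+G_j[z-\ell_k;\hat x_{k,z-\ell_k}]-G_j[z-2\ell_k;\hat x_{k,z-2\ell_k}].\tag{B}$$

Put $\hat\sigma^2=3\sigma^2/(nb)$, $U=N\hat\sigma^2$ and $\psi(v)=\min\{1,\max\{v,0\}/U\}$. If $\sigma=0$, take $\psi\equiv1$. The absolute constant $c_0\le1$ is fixed in Appendix A.3.

> **Algorithm 1: Extrapolated Tree Descent (ETD)**
>
> **Input:** the graph, the setting, $L,M,\sigma,T$. **Initialize:** $Z_0=0$.
>
> **For** $z=1,\dots,N$:
> 1. Each agent prepares two reports for index $z$.
> 2. By the end of block $z$, the root receives the network averages $g_z$ and $g'_z$ of the first and second reports.
> 3. The root sets $\gamma_z=c_0\psi(Z_{z-1})/L$ and $x_{z+1}=x_z-\gamma_z(g_z+g'_z)/2$.
> 4. It sets $Z_z=Z_{z-1}+\langle g_z,g'_z\rangle$ and sends $x_{z+1}$ down the tree.
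>
> In round $t$, agent $i$ plays $x_{\lceil(t-\operatorname{dist}(o,i))/B\rceil}$.

This schedule is feasible. An agent in $S_k$ has depth less than $2^kB$, so it knows $x_y$ by the start of block $y+2^k$. It therefore knows all its query points in time. It takes at most six batches per block and finishes its reports for $z$ by the end of block $z-2^k$. An agent of depth $e\ge1$ forwards its subtree's two sums in round $zB-e+1$. If that number is nonpositive, the sums are zero and need not be sent. Each tree edge carries at most three vectors per block.

## 4 Local Regret Analysis

### 4.1 ETD with Exact Gradient Oracle

**Theorem 4.1.** *Under Assumption 2.1 with exact gradients, in each of the three settings, ETD guarantees for every agent $i$ that*

$$\mathcal R_i(T)\le C\kappa_iL(M+V_T).$$

*Proof sketch.* There are three steps.

- The prediction errors, divided by their lags, have a total squared size controlled by $X^2=\sum_z\|x_{z+1}-x_z\|^2$.
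- Under rule (A), the errors of two groups are almost orthogonal unless their scales are close. The windows in (2) measure the remaining overlap. Rule (B) needs only $\Lambda_o$. In both cases, the total squared gradient error is $O(L^2X^2+L(M+V_T))$.
- The descent inequality absorbs $X^2$, and (3) transfers the bound from the root to each agent.

### 4.2 ETD with Stochastic Gradient Oracle

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, in each of the three settings and without knowing $V_T$, ETD guarantees for every agent $i$ that*

$$\mathbb E\,\mathcal R_i(T)\le C\min\left\{LMT,\ \kappa_iL(M+V_T)+\sigma\sqrt{\frac{L(M+V_T)T}{n}}\right\}.$$

*Proof sketch.* The best constant stepsize is proportional to the average regret it produces, up to a cap of order $1/L$. The statistic $Z_z$ estimates the regret accumulated so far. Making the stepsize proportional to $Z_z$ turns the descent inequality into a bound on a Huber function of the regret.

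**Remark 4.3 (Comparison with ADGT).** Let $\mathbf W$ be a gossip matrix with gap $\rho$. A rescaled Chebyshev polynomial $P$ of degree $O(\rho^{-1/2}\log2n)$ satisfies $\|P(\mathbf W)-\frac1n\mathbf 1\mathbf 1^\top\|_2<1/n$. Every entry of $P(\mathbf W)$ is then positive, so the diameter is at most that degree (Chung et al., 1994). Hence $\kappa_i=O(\rho^{-1/2}\log2n)$, and Theorem 4.2 implies the rate of ADGT on every graph. Unlike ADGT, ETD needs a precomputed tree and queries points other than those it plays. Both are allowed in the algorithm class of Anonymous (2026).

## 5 Lower Bounds on D-ONO

Let $\mathfrak R_i(V)$ be the infimum over decentralized algorithms of the supremum of $\mathbb E\,\mathcal R_i(T)$ over instances that satisfy Assumptions 2.1–2.2 and $V_T\le V$. The algorithm may know $V$ and may be designed for agent $i$ alone.

**Theorem 5.1.** *Fix any connected graph, any agent $i$ and $V\ge M$. Even with exact gradients, $\mathfrak R_i(V)\ge c\kappa_iLV$ in each of the following cases:*

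1. *the setting is $\max$ or $\rm avg$, $d\ge C\log^2(2n)$, and $T\ge2D^2V/(\Gamma_iM)$;*
2. *the setting is $\rm glob$, $d\ge1$, and $T\ge16n^7V/M$.*

**Theorem 5.2.** *For every connected graph, every setting, all $d,T\ge1$ and all $V>0$,*

$$\min_i\mathfrak R_i(V)\ge c\min\{LMT,\sigma\sqrt{LVT/n}\},\qquad\max_i\mathfrak R_i(V)\ge c\min\{LMT,DLV\}.$$

Together with Theorem 4.2, these give the minimax rates.

**Corollary 5.3.** *Under the conditions of Theorem 5.1,*

$$\mathfrak R_i(V)=\Theta\Big(\min\big\{LMT,\ \kappa_iLV+\sigma\sqrt{LVT/n}\big\}\Big).$$

*For $\max_i\mathfrak R_i(V)$, the same formula holds with $D$ in place of $\kappa_i$, for all $d,T\ge1$ and $V\ge M$. All implied constants are absolute.*

## 6 Examples

**Two equal cliques joined by an edge.** Here $D=3$. Testing any gossip matrix on the vector equal to $\pm1$ on the two cliques gives $\rho\le4/n$. The factor of ADGT is at least of order $\sqrt n$, while that of ETD is constant.

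**Bounded-degree expanders.** Here $\rho=\Theta(1)$, but most agents are at distance $\Theta(\log n)$ from $i$. Thus $\Gamma_i=\Theta(\log n)$, and no algorithm achieves the factor $O(\rho^{-1/2})$ on all graphs.

**A tree separating the three settings.** Take a path of length $2^m$ starting at $i$. For $0\le k\le m$, attach $4^m/2^k$ leaves to the path vertex at distance $2^k-1$ from $i$. Then $n=\Theta(4^m)$, and $w_{i,k}$ is $\Theta(1)$ for $k\le m$ and zero afterwards. The longest useful windows in (2) have length $\Theta(\log m)$. Hence

$$\Gamma_i=\Theta(\sqrt{\log\log n}),\qquad\Lambda_i=\Theta(\sqrt{\log n}),\qquad D=\Theta(\sqrt n).$$

The average distance from $i$ is $\Theta(\log n)$, so it is not the optimal factor in any setting.

## 7 Conclusion

The minimax local regret of an agent is determined by its distances to the other agents and by how variation is measured. Controlling only the global loss leaves the worst agent's rate unchanged, but removes the advantage of central agents.

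**Future work.** The upper bounds hold for all parameters. We have not proved that they are tight when $V\ll M$. For individual agents, short horizons and small dimensions outside Theorem 5.1 also remain open.

## A Local Regret Analysis of ETD

Extend the losses by $f_{j,t}=0$ for $t\le0$ and $f_{j,t}=f_{j,T}$ for $t>T$. Define

$$\Psi=M+V_T,\qquad F_z=f_{zB},\qquad\pi_k=|S_k|/n,\qquad\alpha_k=2^k\pi_k,$$

$$h_{k,t}=\frac1n\sum_{j\in S_k}f_{j,t},\qquad\Psi_k=\sum_t\|h_{k,t}-h_{k,t-1}\|_\infty.$$

For $k\ge1$ we have $\alpha_k=w_{o,k+\log_2b}/b$. Since $b\ge\kappa_o$, all $\alpha_k\le1$. Call a window $I$ *heavy* if $\sum_{k\in I}\alpha_k^2>1$. We use the following facts.

- **Rule (A).** We have $\Psi_k\le\pi_k\Psi$. A disjoint family of heavy windows of length $h$ has at most $4^{h-1}$ members. Indeed, at most one contains $0$, and by (2) fewer than $4^{h-1}$ avoid $0$.
- **Rule (B).** We have $\sum_k\Psi_k\le\Psi$ and $\sum_k\alpha_k^2\le2$. In the global setting, this holds because $S_0=[n]$.

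### A.1 An Inequality for Windows

**Lemma A.1.** *Under rule (A), if $\beta_k\ge0$ and $\sum_k\beta_k^2\le1$, then*

$$\sum_{l\le k}\alpha_l\alpha_k\beta_l\min\{\beta_k,2^{l-k}\}\le C.$$

*Proof.* Put $\mu_{kl}=\min\{\beta_k,2^{-|k-l|}\}$. Pairs with $2^{l-k}<\beta_l$ contribute at most $\sum_l2\beta_l^2\le2$, by summing a geometric series. For the other pairs $\beta_l=\mu_{lk}$, so the summand is at most $\frac12(\alpha_k^2\mu_{lk}^2+\alpha_l^2\mu_{kl}^2)$. It therefore suffices to bound $\sum_k\sum_l\alpha_l^2\mu_{kl}^2$.

Give each $k$ with $\beta_k>0$ the class $h\ge1$ for which $4^{-h}<\beta_k\le4^{1-h}$. Since $2\sum_{j>2h}4^{-j}\le\beta_k^2$,

$$\sum_l\alpha_l^2\mu_{kl}^2\le\beta_k^2+\beta_k^2\sum_{|l-k|\le2h}\alpha_l^2.$$

Partition the nonnegative integers into consecutive windows of length $h$. The range $|l-k|\le2h$ meets at most five of them. If none is heavy, the last term is at most $5\beta_k^2$. At most $5h4^{h-1}$ indices of class $h$ have a range meeting a heavy window. For each of these, the last term is at most $5h16^{1-h}$. The total is at most $6+25\sum_hh^24^{1-h}<\infty$. ∎

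### A.2 Upper Bound on the Cumulative Gradient Error

Let $m_z,m'_z$ be obtained from $g_z,g'_z$ by replacing each answer with the exact gradient at the same point and round. Put $\bar m_z=(m_z+m'_z)/2$ and $X^2=\sum_{z=1}^N\|x_{z+1}-x_z\|^2$.

**Lemma A.2.** *On every sample path,*

$$\sum_{z=1}^N\|m_z-m'_z\|^2\le CL\Psi,\qquad\sum_{z=1}^N\|\bar m_z-\nabla F_z(x_z)\|^2\le C(L^2X^2+L\Psi).$$

*Proof.* Set $x_z=x_{N+1}$ for $z>N$. In this proof, norms and inner products of sequences are those of $\ell_2(\mathbb Z)$. Write $(\Delta_\ell u)_z=u_z-u_{z-\ell}$. These operators commute, have norm at most $2$, and satisfy $\|\Delta_\ell x\|\le\ell X$. For finitely supported $u,v$, summation by parts gives

$$|\langle\Delta_\ell u,v\rangle|\le\|u\|\,\|\Delta_\ell v\|.\tag{4}$$

**Step 1: Prediction errors.** We have $x-\hat x_k=\Delta_{\ell_k}^2x$. The parallelogram identity, applied to $\Delta_\ell x$ and its shift by $\ell$, gives

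$$\frac{\|\Delta_\ell^2x\|^2}{4\ell^2}=\frac{\|\Delta_\ell x\|^2}{\ell^2}-\frac{\|\Delta_{2\ell}x\|^2}{(2\ell)^2}.$$

This telescopes over $\ell=\ell_k$. Hence $\|x-\hat x_k\|=2\ell_k\beta_kX$ for some $\beta_k\ge0$ with $\sum_k\beta_k^2\le1$. Define

$$s_{k,z}=\nabla h_{k,zB}(\hat x_{k,z}),\qquad r_{k,z}=\nabla h_{k,zB}(x_z)-s_{k,z}.$$

Both $r_k$ and $\Delta_\ell s_k$ are finitely supported. Since $h_{k,t}$ is $\pi_kL$-smooth,

$$\|r_k\|\le4\alpha_k\beta_kLX.\tag{5}$$

**Step 2: Changes of the losses.** Suppose the $z$-th term of a sequence $u$ is an average of differences $\nabla h_{k,t}(y)-\nabla h_{k,t'}(y)$ with $t,t'\in[(z-\ell)B,zB]$. Apply (1) to $h_{k,t}-h_{k,t'}$. Each one-round change is counted for at most $\ell$ values of $z$, so

$$\|u\|\le\sqrt{8\pi_kL\ell\Psi_k}.\tag{6}$$

**Step 3: Rule (A).** Put $\tilde m_z=\sum_k(s_{k,z}+r_{k,z-\ell_k})$. All rounds involved in group $k$'s terms lie in $[(z-\ell_k)B,zB]$. By (6) and $\pi_k\le2^{-k}$, on $1\le z\le N$ both $m$ and $m'$ are within distance

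$$3\sum_k\pi_k\sqrt{8L\ell_k\Psi}\le C\sqrt{L\Psi}$$

of $\tilde m$. Moreover, $\nabla F_z(x_z)-\tilde m_z=\sum_k(\Delta_{\ell_k}r_k)_z$.

Smoothness, the bound $\|\Delta_\ell\hat x_k\|\le3\ell X$, and (6) give

$$\|\Delta_\ell r_k\|\le4\pi_kL\ell X+2\pi_k\sqrt{8L\ell\Psi}.$$

Also $\|\Delta_\ell r_k\|\le2\|r_k\|$. So for $l\le k$,

$$\|\Delta_{\ell_l}r_k\|\le8\alpha_k\min\{\beta_k,2^{l-k}\}LX+8\cdot2^{l/2-k}\sqrt{L\Psi}.$$

By (4), $|\langle\Delta_{\ell_l}r_l,\Delta_{\ell_k}r_k\rangle|\le2\|r_l\|\|\Delta_{\ell_l}r_k\|$. Summing and using (5),

$$\Big\|\sum_k\Delta_{\ell_k}r_k\Big\|^2\le CL^2X^2\sum_{l\le k}\alpha_l\alpha_k\beta_l\min\{\beta_k,2^{l-k}\}+CLX\sqrt{L\Psi}\sum_{l\le k}2^{l/2-k}.$$

Lemma A.1 bounds the first sum, and the second converges. Both claims follow.

**Step 4: Rule (B).** Put $\tilde m_z=\sum_k(2s_{k,z-\ell_k}-s_{k,z-2\ell_k})$. By (6) with $\ell=1$ and Cauchy–Schwarz, both $m$ and $m'$ are within $3\sum_k\sqrt{8\pi_kL\Psi_k}\le C\sqrt{L\Psi}$ of $\tilde m$. Now

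$$\nabla F_z(x_z)-\tilde m_z=\sum_kr_{k,z}+\sum_k(\Delta_{\ell_k}^2s_k)_z.$$

By (5) and $\sum_k\alpha_k^2\le2$, the first sum has norm at most $CLX$.

Put $\eta_k=6\alpha_kLX+4\sqrt{L\Psi_k}$. For $l\le k$, smoothness and (6) give $\|\Delta_{\ell_l}s_k\|\le2^{(l-k)/2}\eta_k$. By (4),

$$|\langle\Delta_{\ell_l}^2s_l,\Delta_{\ell_k}^2s_k\rangle|\le4\|\Delta_{\ell_l}s_l\|\|\Delta_{\ell_l}s_k\|\le2\cdot2^{(l-k)/2}(\eta_l^2+\eta_k^2).$$

So the second sum has squared norm at most $C\sum_k\eta_k^2\le C(L^2X^2+L\Psi)$. ∎

### A.3 Upper Bound on the Block-Level Regret

**Lemma A.3.** $\ \mathbb E\sum_{z=1}^N\|\nabla F_z(x_z)\|^2\le C(L\Psi+\sqrt{UL\Psi})$.

*Proof.* **Step 1: Descent.** Let $\mathcal F_z$ be generated by the seeds used in reports with index at most $z$. Each seed belongs to one report. Thus $x_z,\gamma_z,m_z,m'_z$ are $\mathcal F_{z-1}$-measurable. Given $\mathcal F_{z-1}$, the vectors $g_z,g'_z$ are independent, with means $m_z,m'_z$ and variances at most $\hat\sigma^2\le3LM$. By (1), $\|m_z\|^2$ and $\|m'_z\|^2$ are at most $36LM$.

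Smoothness and the inequality $2\langle u,v\rangle\ge\|v\|^2-\|u-v\|^2$ give

$$\mathbb E\frac{\gamma_z}2\|\bar m_z\|^2\le\mathbb E\Big[F_z(x_z)-F_z(x_{z+1})+\frac{\gamma_z}2\|\bar m_z-\nabla F_z(x_z)\|^2+\frac L2\|x_{z+1}-x_z\|^2\Big].$$

The function differences sum to at most $2M+V_T^{\rm glob}\le2\Psi$. Using $\gamma_z\le1/L$ and Lemma A.2, we obtain

$$\mathbb E\sum_z\gamma_z\|\bar m_z\|^2\le C_1(\Psi+L\,\mathbb EX^2),$$

with an absolute constant $C_1\ge1$ that does not depend on $c_0$. Choose $c_0=1/(10C_1)$ and write $\psi_z=\psi(Z_{z-1})$. Then

$$L^2\,\mathbb EX^2\le c_0^2\,\mathbb E\sum_z\psi_z^2(\|\bar m_z\|^2+\hat\sigma^2).\tag{7}$$

Substituting and using $\psi_z^2\le\psi_z$ gives

$$\mathbb E\sum_z\psi_z\|\bar m_z\|^2\le CL\Psi+\frac{\hat\sigma^2}9\,\mathbb E\sum_z\psi_z^2.\tag{8}$$

Put $A_z=\sum_{y=1}^z\|\bar m_y\|^2$. If $\sigma=0$, then (8) gives $A_N\le CL\Psi$, and (7) with Lemma A.2 finishes the proof. Assume now that $\sigma>0$.

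**Step 2: Accuracy of $Z_z$.** The process $Z_z-\sum_{y\le z}\langle m_y,m'_y\rangle$ is a martingale. Its increments have conditional variance at most $72LM\hat\sigma^2+\hat\sigma^4\le75LM\hat\sigma^2$. By Doob's inequality, its largest absolute value $\mathcal E$ satisfies $\mathbb E\mathcal E^2\le300ULM$.

We have $\langle m_y,m'_y\rangle=\|\bar m_y\|^2-\frac14\|m_y-m'_y\|^2$. By Lemma A.2 and $A_z-A_{z-1}\le36LM$, there is a deterministic $Y=CL\Psi$ such that

$$A_z-Y-\mathcal E\le Z_{z-1}\le A_N+\mathcal E\qquad(1\le z\le N).\tag{9}$$

**Step 3: Adaptation.** Let $\Phi(v)=\int_0^v\psi$ and $A_*=A_N-Y-\mathcal E$. Monotonicity of $\psi$ and (9) give

$$\sum_z\psi_z\|\bar m_z\|^2\ge\sum_z\psi(A_z-Y-\mathcal E)(A_z-A_{z-1})\ge\Phi(A_*).$$

The function $\psi$ is subadditive and satisfies $U\psi(v)^2\le2\Phi(v)$. For $v\ge0$, it also satisfies $U\psi(v)^2\le\min\{v,v^2/U\}$. Therefore

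$$\hat\sigma^2\sum_z\psi_z^2\le U\psi(A_*+Y+2\mathcal E)^2\le6\Phi(A_*)+3Y+12\mathcal E^2/U.$$

Insert both displays into (8). Since $6/9<1$, we get $\mathbb E\Phi(A_*)\le CL\Psi$, and then $\hat\sigma^2\mathbb E\sum_z\psi_z^2\le CL\Psi$.

Every real $v$ satisfies $v\le2\Phi(v)+\sqrt{2U\Phi(v)}$. Jensen's inequality now gives

$$\mathbb EA_N=\mathbb EA_*+Y+\mathbb E\mathcal E\le C(L\Psi+\sqrt{UL\Psi}).$$

By (7), the same bound holds for $L^2\mathbb EX^2$. Lemma A.2 completes the proof. ∎

### A.4 Proof of Theorems 4.1 and 4.2

Let $e=\operatorname{dist}(o,i)$. By (3) and the choice of the root, $e\le16\kappa_i$. When agent $i$ plays $x_z$ in round $t$, we have $|t-zB|\le B+e$. Apply (1) to $f_t-F_z$, and recall that $F_z=0$ for $z\le0$. Each one-round change is counted $O(B+e)$ times, so

$$\mathcal R_i(T)\le2B\sum_{z=1}^N\|\nabla F_z(x_z)\|^2+C(B+e)L\Psi.$$

If $T\ge B$, then $B^2U\le36\sigma^2T/n$, and Lemma A.3 gives

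$$\mathbb E\mathcal R_i(T)\le C\big((B+e)L\Psi+\sigma\sqrt{L\Psi T/n}\big).$$

If $T<B$, this bound follows from $\mathcal R_i(T)\le4LMT$.

Finally, $B+e\le C(\kappa_i+\sigma^2/(nLM))$. The extra term $\sigma^2\Psi/(nM)$ is removed by combining with the bound $4LMT$, because

$$\min\{LMT,\ \sigma^2\Psi/(nM)\}\le\sigma\sqrt{L\Psi T/n}.$$

This proves Theorem 4.2. Theorem 4.1 is the case $\sigma=0$. ∎

## B Lower Bounds of D-ONO

We draw the losses at random, independently of the algorithm, in such a way that every realization is admissible. A bound in expectation then holds for some fixed realization.

### B.1 Proof of Theorem 5.1, Case 1

We drop the index $i$ from $p_{i,k},w_{i,k},\Gamma_i,\Lambda_i,\kappa_i$. Let $H$ be the least power of two with $H\ge D^2/\kappa$. Then $D\le H\le2D^2/\kappa\le4n^2$.

We first build one *phase*, with rounds $t=0,\dots,H-1$. Its local losses will be $2$-smooth and bounded by $C\kappa H$. Its variation will be at most $C\kappa H$, and agent $i$ will have expected regret at least $c\kappa^2H$. Steps 1–4 treat $\kappa=\Gamma$.

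The idea is to give distant agents static losses containing random signs. A sign can be read only with a random key. The key is published when the sign begins to matter, which is too late for the sign to reach agent $i$.

**Step 1: Parameters.** Take windows $I_1,\dots,I_J$ attaining (2), with $J=4^{h-1}$. Put $P_a=2^{\min I_a}\le D$ and $r=\kappa/16$. For $k\in I_a$ with $p_k>0$, define

$$\lambda_k=\frac{w_k^2}{\sum_{l\in I_a}w_l^2},\qquad R_k=\frac{\lambda_k\kappa}{p_k\sqrt J},\qquad\epsilon_k=r\sqrt{\lambda_k/J}.$$

Since $\sum_{l\in I_a}w_l^2\ge\kappa^2$ and $\sqrt J=2^{h-1}$,

$$R_k\le2^k\sqrt{\lambda_k/J}\le P_a.\tag{10}$$

*Retain* the shells with $R_k\ge8r$. The discarded ones satisfy $\sum\lambda_k=(\sqrt J/\kappa)\sum p_kR_k\le J/2$. From now on, sums over $k$ include only retained shells. With $\nu_a=\sum_{k\in I_a}\lambda_k\le1$, we have $\sum_a\nu_a\ge J/2$, and hence

$$\frac1J\sum_a\nu_a^2\ge\frac14.\tag{11}$$

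**Step 2: The losses.** A point $x$ consists of a scalar $s$, one scalar $y_a$ per window, and one vector $v_k\in\mathbb R^q$ per retained shell. Here $q=\lceil C\log2n\rceil$. There are at most $1+\log_2n$ windows and at most that many shells. So $O(\log^22n)$ coordinates suffice, and any others are unused.

For a *key* $\theta\in[0,2\pi)^q$, define

$$K(v;\theta)=\frac1q\sum_{e=1}^q\cos(\sqrt q\,v_e-\theta_e),\qquad Q(v;\theta)=\|\nabla K(v;\theta)\|^2=\frac1q\sum_{e=1}^q\sin^2(\sqrt q\,v_e-\theta_e).$$

The function $K$ is $1$-smooth and bounded by $1$. Also $\|\nabla Q\|\le1$ and $\|\nabla^2Q\|\le2$. For fixed $v$ and uniform $\theta$, Hoeffding's inequality gives

$$\mathbb P\big(Q(v;\theta)\le\tfrac14\big)\le\exp(-q/8).\tag{12}$$

Define a rounded triangular wave by $\operatorname{tri}_P(0)=0$ and

$$\operatorname{tri}_P'(y)=(-1)^{\lfloor y/P\rfloor}\min\{r,\operatorname{dist}(y,P\mathbb Z)\}.$$

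It is $1$-smooth, $r$-Lipschitz and bounded by $rP$. Also fix three smooth functions:

- $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,\frac18]$, and vanishes on $[\frac14,\infty)$;
- $\omega$ is supported in $(0,1)$ and equals $1$ on $[\frac18,\frac78]$;
- $\varphi$ is supported in $(-\frac12,\frac12)$, and $\varphi(y)=y$ for $|y|\le\frac18$.

Draw independent uniform keys $\theta_{k,m}$ for $0\le m<H/2^k$, and independent uniform signs $\xi_{a,m}$ for $0\le m<H/P_a$. Extend both families periodically in $m$. With $s_t=t+\frac12$, the *common loss* is

$$\mathcal C_t(x)=\operatorname{tri}_H(s-s_t)+\sum_a\operatorname{tri}_{P_a}(y_a)+\sum_k\epsilon_kR_kK\big(v_k/R_k;\theta_{k,\lfloor t/2^k\rfloor}\big).$$

For $0\le m<H/2^k$, we say that $\theta_{k,m}$ is *published* in round $m2^k$. For $k\in I_a$, put $\varphi_k(y)=R_k\sum_{m\in\mathbb Z}\varphi((y-mP_a)/R_k)$ and

$$u_k(x)=\delta R_k\varphi_k(y_a)\sum_{m\in\mathbb Z}\xi_{a,m}\,\omega(s/P_a-m)\,\chi\Big(Q\big(v_k/R_k;\theta_{k,\lfloor mP_a/2^k\rfloor}\big)\Big).\tag{13}$$

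Here $\delta>0$ is a small absolute constant. Agents in a retained shell $k$ receive $\mathcal C_t+u_k$, and all others receive $\mathcal C_t$. Thus $f_t=\mathcal C_t+u$, where $u=\sum_kp_ku_k$.

In each sum over $m$, the supports are disjoint. By (10) and the chain rule,

$$|u_k|\le C\delta R_k^2,\quad\|\nabla u_k\|\le C\delta R_k,\quad\|\nabla^2u_k\|\le C\delta,\quad|\partial_su_k|\le C\delta|\varphi_k(y_a)|.$$

Call $y_a$ *pinned* if $\operatorname{dist}(y_a,P_a\mathbb Z)\le r$. In that case $|\varphi_k(y_a)|\le r$ and $\varphi_k'(y_a)=1$, because $r\le R_k/8$. Since $p_kR_k=\lambda_k\kappa/\sqrt J$, we can fix $\delta$ so that every $u_k$ is $1$-smooth and

$$|\partial_{y_a}u|\le r/2,\qquad\|\nabla_{v_k}u\|\le\epsilon_k/8,\qquad|\partial_su|\le r/2\ \text{ if all }y_a\text{ are pinned}.\tag{14}$$

The terms of $\mathcal C_t$ use separate coordinates and $\epsilon_k\le R_k$, so $\mathcal C_t$ is $1$-smooth. We have $\sum_aP_a\le2H$, $\epsilon_kR_k\le r2^k\lambda_k/J$ and $R_k^2\le D^2\le\kappa H$. So all local losses are bounded by $C\kappa H$. Only $\mathcal C_t$ changes with time, and its variation is at most

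$$rH+\sum_k2\epsilon_kR_kH/2^k\le3rH.$$

**Step 3: Every point is costly on average over the current signs.** The *current signs* in round $t$ are $\xi_{a,\lfloor t/P_a\rfloor}$ for $a\in[J]$. Call window $a$ *active* if the fractional part of $s_t/P_a$ lies in $[\frac14,\frac34]$. Each window is active in at least half of the rounds.

Fix $x$, all keys and all other signs. We claim that the average over the current signs satisfies

$$\mathbb E\|\nabla f_t(x)\|^2\ge\frac{c\kappa^2}J\sum_{a\text{ active}}\nu_a^2.\tag{15}$$

If some $y_a$ is not pinned, then $|\partial_{y_a}f_t|\ge r/2$ by (14). If all are pinned but $\operatorname{dist}(s-s_t,H\mathbb Z)>r$, then $|\partial_sf_t|\ge r/2$. Either case gives (15).

Otherwise, consider an active window $a$ with $\nu_a>0$. Then $r\le P_a/8$. So for $k\in I_a$, only one term of (13) survives near $x$. It has $\omega=1$ at $x$, and it carries the current sign and the key that appears in $\mathcal C_t$.

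Call $k\in I_a$ *open* if $Q\le\frac18$ for that key, and let $\nu'_a$ be the sum of $\lambda_k$ over open shells. For a shell that is not open, (14) gives

$$\|\nabla_{v_k}f_t\|\ge\epsilon_k(8^{-1/2}-8^{-1})\ge\epsilon_k/5.$$

The derivative $\partial_{y_a}f_t$ is affine in the current sign, with coefficient at least $\delta\sum_{k\text{ open}}p_kR_k=\delta\kappa\nu'_a/\sqrt J$. So the coordinates $y_a$ and $(v_k)_{k\in I_a}$ contribute on average at least

$$\frac{r^2}{25J}(\nu_a-\nu'_a)+\frac{\delta^2\kappa^2}J(\nu'_a)^2\ge\frac{c\kappa^2}J\nu_a^2.$$

Different windows use different coordinates, which proves (15).

**Step 4: The current signs arrive too late.** Define a *censored run* of the algorithm, with the same internal randomness. In round $t$, its oracle omits every term of (13) whose key is published after $t$.

A query in this run is independent of each key published later. There are $nH$ queries and at most $2H$ keys. By (12), except with probability $2nH^2\exp(-q/8)$, every query has $Q>\frac14$ for every such key. On that event, all omitted terms vanish near the query points. By induction on $t$, the true and censored runs then coincide.

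In the censored losses of shell $k\in I_a$, the sign $\xi_{a,\lfloor t/P_a\rfloor}$ first occurs in round $2^k\lfloor t/2^k\rfloor>t-2^k$. Every agent $j$ in that shell has $\tau_{ij}\ge2^k$. By the delay constraint, the censored decision $\tilde x_{i,t}$ does not depend on any current sign. So (15) applies to it, and (11) gives

$$\mathbb E\sum_t\|\nabla f_t(\tilde x_{i,t})\|^2\ge c\kappa^2H.$$

By (1), this sum never exceeds $C\kappa H^2$. Passing to the true run therefore loses at most $C\kappa nH^4\exp(-q/8)$. Since $H\le4n^2$ and $\kappa\ge\frac12$, a large enough constant in $q$ makes this at most half of the lower bound. This completes the phase for $\kappa=\Gamma$.

**Step 5: Average variation.** If $\Lambda\le32\Gamma$, the theorem for $V_T^{\rm avg}$ follows from the one for $V_T^{\max}$. So assume $\kappa=\Lambda>32\Gamma$.

Use Step 1 with $J=1$, one window containing all nonempty shells, and $P_1=H$. Then (10) and (11) still hold. The set $\mathcal N=\{j:\tau_{ij}<8\Gamma\}$ contains more than half of the agents. A retained shell has $2^k\ge R_k\ge\kappa/2>16\Gamma$, so its distance from $\mathcal N$ exceeds $2^{k-1}$.

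Now renew the key of shell $k$ every $2^{k-1}$ rounds, and use its current value $\theta_k(t)$ in $\mathcal C_t$. Draw a single sign $\xi$. Agents in $\mathcal N$ receive $(n/|\mathcal N|)\,\mathcal C_t$. Agents in a retained shell $k$ receive

$$u_{k,t}(x)=\delta R_k\varphi_k(y_1)\,\xi\,\chi\big(Q(v_k/R_k;\theta_k(t))\big),$$

and all others receive zero. The smoothness and size bounds are as before, and (14) holds. The average variation is at most

$$10rH+\sum_kp_k\cdot C\delta R_k^2\cdot H/2^{k-1}\le C\kappa H,$$

because $R_k\le2^k$ and $\sum_kp_kR_k\le\kappa$. Step 3 applies with the window always active and $\xi$ as the current sign.

Let the censored run omit every $u_{k,t}$, so that it does not depend on $\xi$. In this run, keys occur only in the losses of $\mathcal N$. By the delay constraint, a query of shell $k$ in round $t$ is independent of $\theta_k(t)$. By (12), the two runs coincide except with probability $nH\exp(-q/8)$. As in Step 4, the expected regret is at least $c\kappa^2H$.

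**Step 6: Concatenation and scaling.** The hypothesis gives $T\ge HV/M\ge H$. Use $\lfloor T/H\rfloor$ independent phases, and then keep the losses fixed. The preceding arguments apply to each phase conditionally on the earlier ones.

For some absolute constant $C_2$, the losses are bounded by $C_2\kappa H$, and their variation, including changes between phases, is at most $C_2\kappa T$. The expected regret is at least $c\kappa^2T$.

Replace each loss $f$ by $\frac L2\zeta^2f(\cdot/\zeta)$, where $\zeta^2=2V/(C_2L\kappa T)$. The new losses are $L$-smooth, have variation at most $V$, and are bounded by $VH/T\le M$. An algorithm for the new losses induces one for the old losses, and the regret is multiplied by $L^2\zeta^2/4$. The new regret is therefore at least $c\kappa LV$. ∎

### B.2 Proof of Theorem 5.2 and Theorem 5.1, Case 2

These constructions use only the first coordinate, which we call $x$. Divide time into blocks of an integer length $\tau\ge1$, the last possibly shorter. In each block, draw $\theta\in\{0,\pi/2\}$ uniformly and independently, and set

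$$\phi_t(x)=\frac{2\epsilon^2}L\sin\Big(\frac{Lx}{2\epsilon}+\theta\Big),\qquad\epsilon^2=\frac L4\min\Big\{M,\frac{V\tau}T\Big\}.$$

These functions are $L/2$-smooth, are bounded by $M/2$, and have variation at most $V$. At every point, the two possible derivatives differ by at most $\sqrt2\epsilon$, and their squares sum to $\epsilon^2$.

Suppose that, given the earlier blocks, the two laws of $x_{i,t}$ are always within total variation distance $\frac12$. Their common part then has mass at least $\frac12$, so

$$\mathbb E\sum_t\phi_t'(x_{i,t})^2\ge\frac{T\epsilon^2}4=\frac L{16}\min\{MT,V\tau\}.\tag{16}$$

**Noise.** Assume $\sigma>0$. Give every agent $\phi_t$, and add $N(0,\sigma^2)$ noise to each derivative. Take $\tau=\lceil\tau_*\rceil$ with $\tau_*=\sigma\sqrt{T/(nLV)}$, so that $\tau(\tau-1)\le2\tau_*^2$. A decision depends on at most $n(\tau-1)$ answers from its block. By the chain rule, the relative entropy between its two laws is at most $n(\tau-1)\epsilon^2/\sigma^2\le\frac12$. Pinsker's inequality and (16) prove the first claim of Theorem 5.2.

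**The worst agent.** Take $\tau=\lceil D/2\rceil$. One endpoint $i$ of a diametral path has $\tau_{ij}\ge\tau$ for at least half of the agents $j$. Give these agents $\phi_t$ and the others zero. By the delay constraint, $x_{i,t}$ is independent of the current $\theta$. Also $|f_t'|\ge|\phi_t'|/2$, so (16) proves the second claim.

**Global variation.** Fix any agent $i$ and take $\tau=\lceil D/2\rceil$. Some agent $j^*$ has $\tau_{ij^*}\ge\tau$. For each $j\ne j^*$ and each $t$, draw independent uniform $\xi,\xi'\in[-1,1]$ and set

$$\mu_{j,t}(x)=\frac M{4n}\Big(\xi\cos\big(x\sqrt{L/M}\big)+\xi'\sin\big(x\sqrt{L/M}\big)\Big).$$

Put $\mu_{j^*,t}=-\sum_{j\ne j^*}\mu_{j,t}$ and $f_{j,t}=\phi_t+\mu_{j,t}$. Assumption 2.1 holds, and $f_t=\phi_t$.

The answers of $j^*$ in the current block cannot affect $x_{i,t}$, so we may replace them by zero. Every other answer uses a fresh pair $(\xi,\xi')$. Condition on the member of the pair whose coefficient in the answer is smaller in absolute value. The answer is then uniform on an interval of length at least $\sqrt{2LM}/(4n)$. Changing $\theta$ thus changes its law by at most $4n\epsilon/\sqrt{LM}$ in total variation.

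Couple the at most $n\tau$ answers one at a time. The two laws of $x_{i,t}$ differ by at most

$$4n^2\tau\epsilon/\sqrt{LM}\le2n^2\tau^{3/2}\sqrt{V/(MT)}\le\tfrac12,$$

since $\tau\le n$ and $T\ge16n^7V/M$. This horizon also gives $MT\ge V\tau$. By (16), $\mathbb E\mathcal R_i(T)\ge DLV/32$. ∎
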